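# Projected Clique Inequalities for Minimum Linear Arrangement: Structure and Exact Separation

Claude

*Autonomous unpublished manuscript*

Caprara, Letchford and Salazar-González obtain lower bounds for Minimum Linear Arrangement by taking valid inequalities for the complete graph and projecting them onto the input graph along paths. We ask what the projected clique inequalities say about subgraphs that are not cliques. We show that a metric satisfies all clique inequalities if and only if the total length of every edge set is at least its number of edges plus its number of triangles. This yields an exact formulation of the projected clique bound of size $\mathcal{O}(n^3)$, a min-max formula for that bound, and an exact separation algorithm consisting of shortest paths and one minimum cut. Those authors conjectured that this separation problem is $\mathcal{NP}$-complete, which is therefore false unless $\mathcal{P}=\mathcal{NP}$. We prove their other two conjectures on separation: for bipartite inequalities, projected or not, the problem is strongly $\mathcal{NP}$-complete.

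Key words: linear arrangement; polyhedral combinatorics; separation; extended formulations; computational complexity

## 1. Introduction

Let $G=(V,E)$ be a connected graph with $V=\{1,\ldots,n\}$. An *arrangement* is a bijection $\psi:V\to V$, which puts vertex $i$ at point $\psi(i)$ of a line. Its *distance vector* has components $d_{ij}=|\psi(i)-\psi(j)|$. The *Minimum Linear Arrangement Problem* (MinLA) asks for an arrangement in which the edges of $G$ have the least total length, denoted by $\mathrm{LA}(G)$.

A valid lower bound on a nonnegative combination of distances can be *projected* onto $G$ by replacing each $d_{ij}$ with the length of a path from $i$ to $j$. This changes the character of the *clique inequalities*, which state that the pairwise distances among $s$ vertices add up to at least $\binom{s+1}{3}$. Before projection they constrain only the complete subgraphs of $G$, and afterwards they constrain all of $G$. What exactly do they say about a subgraph that is not complete? We know of no earlier discussion of this question.

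### 1.1 Literature review and state-of-the-art

MinLA goes back to Harper (1964) and is strongly $\mathcal{NP}$-hard (Garey et al. 1976). Liu and Vannelli (1995) derived lower bounds from a *Linear Program* (LP) with one variable per edge. The spreading constraints of Even et al. (2000), which amount to projected star inequalities, give a bound within a factor $\mathcal{O}(\log n)$ of the optimum (Rao and Richa 2005). Amaral and Letchford (2013) studied the convex hull of the distance vectors for the more general Single Row Facility Layout Problem.

Our starting point is Caprara et al. (2011a), who projected six classes of inequalities and obtained the first good lower bounds for many benchmark instances. They proved that separation is strongly $\mathcal{NP}$-complete for non-projected clique inequalities, and for circuit inequalities with or without projection. They observed that projection could in principle make separation easier. Nevertheless, they conjectured strong $\mathcal{NP}$-completeness for bipartite inequalities (their Conjecture 1), projected clique inequalities (Conjecture 2) and projected bipartite inequalities (Conjecture 3), and used heuristics for these classes. To our knowledge, all three conjectures have remained open.

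A second line of work uses *betweenness* variables, which record whether one vertex lies between two others (Amaral 2009, Caprara et al. 2011b). The semidefinite relaxations of Buchheim et al. (2010) and Hungerländer and Rendl (2013) are closely related. A simple summation shows that the basic betweenness constraints on all triples imply the clique inequalities. We shall prove that, for metrics, they imply nothing more.

### 1.2 Our contribution

Every arrangement of a graph costs at least the number of its edges plus the number of its triangles. Our main result is that, given the triangle inequalities, the clique inequalities are equivalent to this bound for *all* graphs on $V$ (Propositions 3 and 4). It has three consequences.

- The projected clique bound is the value of an LP of size $\mathcal{O}(n^3)$.
- The bound satisfies a min-max formula, and it equals $\mathrm{LA}(G)$ on proper interval graphs.
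- Projected clique inequalities can be separated exactly in strongly polynomial time. Thus Conjecture 2 is false unless $\mathcal{P}=\mathcal{NP}$.

The proof uses the pivoting step of the correlation clustering algorithm of Ailon et al. (2008). There the step leads to an approximation, whereas here it satisfies an identity that leads to an exact result.

We also show that the tight cliques of a feasible metric are intervals of a single arrangement, and that separation becomes hard again if the triangle inequalities are relaxed by any fixed factor. Finally, we prove Conjectures 1 and 3. Table 1 summarizes the outcome.

Table 1: Complexity of separation (new entries in bold; all hardness results are in the strong sense).

| inequalities | non-projected | projected |
|---|---|---|
| star, double star | polynomial | polynomial |
| clique | NP-complete | **polynomial** |
| circuit | NP-complete | NP-complete |
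| bipartite | **NP-complete** | **NP-complete** |
| tree | open | open |

Section 2 recalls the relaxations, Section 3 contains the structural results, and Section 4 deals with separation. Section 5 lists what remains open.

### 1.3 Notation

We write $F(S)$ for the set of unordered pairs in $S\subseteq V$, and $F:=F(V)$, so that $K_n=(V,F)$. A set $H\subseteq F$ is identified with the graph $(V,H)$, and $t(H)$ is its number of triangles. For $d\in\mathbb{R}^F$, we let $d(H):=\sum_{\{i,j\}\in H}d_{ij}$ and, for disjoint $S$ and $T$, $d(S,T):=\sum_{i\in S}\sum_{j\in T}d_{ij}$. A *metric* is a vector $d\in\mathbb{R}^F_+$ satisfying the *triangle inequalities*

$$d_{ij}\le d_{ik}+d_{kj},\qquad i,j,k\in V\text{ distinct}.\tag{1}$$

The *support* of an inequality is the graph formed by the pairs with nonzero coefficient and their endpoints.

## 2. Linear Programming Lower Bounds

### 2.1 Six classes of inequalities

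The following *star*, *clique*, *circuit*, *bipartite*, *double star* and *tree* inequalities hold for every distance vector (Caprara et al. 2011a):

$$d(\{i\},S)\ge\lfloor(|S|+1)^2/4\rfloor,\qquad i\notin S,\tag{2}$$

$$d(F(S))\ge\binom{|S|+1}{3},\qquad S\subseteq V,\tag{3}$$

$$d(C)\ge 2|C|-2,\qquad C\subseteq F\text{ a circuit},\tag{4}$$

$$d(S,T)\ge r(|S|,|T|),\qquad S\cap T=\emptyset,\ 1\le|S|\le|T|,\tag{5}$$

$$2d(\{i\},T)+d(\{j\},T)\ge 3(|T|^2+4|T|-1)/4,\qquad i\ne j,\ \ i,j\notin T,\ \ |T|\ge3\text{ odd},\tag{6}$$

$$d(H)\ge\mathrm{LA}(H),\qquad H\subseteq F\text{ the edge set of a tree}.\tag{7}$$

Here $r(p,q)=\mathrm{LA}(K_{p,q})$ equals $p(3q^2+6pq-p^2+1)/12$ when $p+q$ is odd, and exceeds this expression by $p/4$ when $p+q$ is even (Juvan and Mohar 1992). Each of these inequalities has coefficients in $\{0,1,2\}$, an integer right-hand side and a connected support. The *non-projected* inequalities for $G$ are those whose support is a subgraph of $G$.

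### 2.2 The projected clique relaxation

For $d^*\in\mathbb{R}^E_+$, let $d^{**}\in\mathbb{R}^F_+$ be the shortest-path metric of $G$ with edge lengths $d^*$. Then $d^*$ satisfies all projections of an inequality exactly when $d^{**}$ satisfies the inequality itself. The *projected clique bound* is

$$z(G):=\min\{d^*(E): d^*\in\mathbb{R}^E_+\text{ satisfies all projected clique inequalities}\}.$$

It is also the minimum of $d(E)$ over all metrics $d$ satisfying (3). Indeed, $d^{**}(E)\le d^*(E)$, and conversely the restriction of such a metric to $E$ satisfies all the projections.

**Example 1** Let $G$ be $K_4$ without the edge $\{1,4\}$, so that $\mathrm{LA}(G)=7$. The vector with $d^*_{23}=2$ and all other components equal to 1 has cost 6 and satisfies the non-projected clique inequalities. It violates a projected one, since $d^{**}(F)=8<10$.

### 2.3 A betweenness relaxation

For distinct $i,j,k$, let the variable $x_{ikj}\equiv x_{jki}\ge0$ indicate that $k$ lies between $i$ and $j$. Every arrangement satisfies

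$$x_{ikj}+x_{kij}+x_{ijk}=1,\qquad\{i,j,k\}\subseteq V,\tag{8}$$

$$d_{ij}\ge1+\sum_{k\in V\setminus\{i,j\}}x_{ikj},\qquad\{i,j\}\in F.\tag{9}$$

These are the basic constraints of the model of Amaral (2009), with (9) written as an inequality.

## 3. A Polyhedral Study

### 3.1 Counting inequalities

We begin with an elementary bound, which we do not claim as new.

**Proposition 1** *If $d$ and $x\ge0$ satisfy (8)-(9), then for every $H\subseteq F$ the vector $d$ satisfies the* counting *inequality*

$$d(H)\ge|H|+t(H).\tag{10}$$

**Proof.** Add (9) over the pairs of $H$. The right-hand side contains the three variables of each triangle of $H$, and these sum to 1 by (8). □

Since $\binom s2+\binom s3=\binom{s+1}3$, the clique inequalities are the counting inequalities with $H=F(S)$. For a given $d$, we denote the slacks of (10) and (3) by

$$\sigma(H):=d(H)-|H|-t(H),\qquad f(S):=\sigma(F(S)).$$

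For $v\in V$, let $N[v]$ consist of $v$ and its neighbours in $H$. *Pivoting* $H$ at $v$ turns $N[v]$ into a clique and disconnects it from the other vertices:

$$H^v:=F(N[v])\cup\big(H\cap F(V\setminus N[v])\big).$$

A *wedge* $abc$ is a set of three vertices such that $\{a,b\},\{b,c\}\in H$ and $\{a,c\}\notin H$. A *claw* is a set of four vertices inducing $K_{1,3}$. Ailon et al. (2008) analyze pivoting by charging each modified pair to a wedge. We do the same, and also keep track of the triangles.

**Proposition 2** *For every $d\in\mathbb{R}^F$ and every $H\subseteq F$,*

$$\sum_{v\in V}\big(\sigma(H)-\sigma(H^v)\big)=\sum_{\text{wedges }abc}(d_{ab}+d_{bc}-d_{ac})+\mathrm{cl}(H),\tag{11}$$

*where $\mathrm{cl}(H)$ is the number of claws of $H$.*

**Proof.** In $\sigma(H)-\sigma(H^v)$, a deleted pair $\{i,j\}$ contributes $d_{ij}-1$ and an added pair contributes $-(d_{ij}-1)$. A created triangle contributes $+1$ and a destroyed triangle contributes $-1$.

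*Pairs.* Pivoting at $v$ changes no pair containing $v$. It changes another pair $\{i,j\}$ exactly when $\{v,i,j\}$ is a wedge. In a wedge $abc$, pivot $a$ deletes $\{b,c\}$, pivot $c$ deletes $\{a,b\}$, and pivot $b$ adds $\{a,c\}$. The wedge thus contributes $d_{ab}+d_{bc}-d_{ac}-1$.

*Triangles containing the pivot.* None is destroyed, and one is created for each wedge whose middle vertex is the pivot. This contributes $+1$ per wedge and cancels the $-1$ above.

*Triangles avoiding the pivot.* Such a triangle $\{i,j,k\}$ is destroyed exactly when it belongs to $H$ and $v$ is adjacent to one or two of its vertices. It is created exactly when $v$ is adjacent to all three vertices and these span at most two edges of $H$. Group these events by the set $\{v,i,j,k\}$. Only three induced subgraphs can occur:

| subgraph induced by the four vertices | pivots that create | pivots that destroy | total |
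|---|---|---|---|
| claw | the centre | none | $+1$ |
| triangle with a pendant edge | the vertex of degree 3 | the vertex of degree 1 | $0$ |
| $K_4$ without one edge | both vertices of degree 3 | both vertices of degree 2 | $0$ |

These triangles therefore contribute $\mathrm{cl}(H)$. □

We have $t(H\cup H')+t(H\cap H')\ge t(H)+t(H')$, so $\sigma$ is submodular on the subsets of $F$. Its minimizers are therefore closed under intersection. Let $H_0$ be the unique minimal one.

**Proposition 3** *If $d$ is a metric, then $H_0=F(S_1)\cup\cdots\cup F(S_h)$ for pairwise disjoint sets $S_1,\ldots,S_h$ with at least two vertices each, where possibly $h=0$. Each of these sets gives a violated clique inequality, and no family of pairwise disjoint sets has a larger total violation.*

**Proof.** Apply (11) to $H_0$. Every term on the left is nonpositive because $H_0$ minimizes $\sigma$, and the right-hand side is nonnegative by (1). Hence every $H_0^v$ also minimizes $\sigma$, and so contains $H_0$. No pivot deletes a pair, which means that $H_0$ has no wedge. The connected components of a graph without wedges are complete. Let $S_1,\ldots,S_h$ be those with at least two vertices.

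For pairwise disjoint sets $S'_l$ we have $\sigma(\bigcup_lF(S'_l))=\sum_lf(S'_l)$, which proves the last assertion. If some $f(S_l)$ were nonnegative, removing $F(S_l)$ from $H_0$ would give a smaller minimizer. □

### 3.2 A compact formulation and a min-max formula

Minimizing $\sigma$ is a selection problem, and we use the standard reduction of such problems to minimum cut (Rhys 1970). For $d\in\mathbb{R}^F_+$, the network $\mathcal{N}(d)$ has a source, a sink, and a node for each pair and each triple of vertices. Its arcs go

- from the source to each pair and each triple, with capacity 1;
- from each triple to its three pairs, with infinite capacity;
- from each pair $\{i,j\}$ to the sink, with capacity $d_{ij}$.

Consider the finite cuts whose source side contains exactly the pairs in $H$. The triples on that side must be triangles of $H$, and it is best to include them all. The least capacity of such a cut is thus

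$$\binom n2-|H|+\binom n3-t(H)+d(H)=\binom{n+1}3+\sigma(H).\tag{12}$$

We can now answer the question posed in the introduction.

**Proposition 4** *For a metric $d$, the following are equivalent:*

*(i) $d$ satisfies all clique inequalities (3);*

*(ii) $d$ satisfies all counting inequalities (10);*

*(iii) there exists $x\ge0$ satisfying (8)-(9).*

**Proof.** If (i) holds, then $H_0=\emptyset$ by Proposition 3. The minimum of $\sigma$ is then zero, which is (ii).

If (ii) holds, then by (12) a maximum flow in $\mathcal{N}(d)$ has value $\binom{n+1}3$ and saturates every arc leaving the source. Let $x_{ikj}$ be the flow from the triple $\{i,j,k\}$ to the pair $\{i,j\}$. Conservation at the triples gives (8). Conservation at the pairs and the capacities $d_{ij}$ give (9).

Finally, (iii) implies (i) by Proposition 1. □

**Corollary 1** *The bound $z(G)$ is the minimum of $d(E)$ subject to (1), (8), (9) and $x\ge0$. This LP has $\mathcal{O}(n^3)$ variables and constraints.*

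**Example 1 (cont.)** Pivoting $G$ at 1 or at 4 gives a triangle, and pivoting at 2 or at 3 gives $K_4$. Take the clique inequalities of the two triangles, and the two projections of the inequality for $K_4$ in which $\{1,4\}$ is routed through 2 and through 3. Their sum is $4d(E)\ge4+4+10+10$. This is the counting inequality $d(E)\ge5+2$.

Call $y\in\mathbb{R}^F_+$ *routable* if one can simultaneously send $y_{ij}$ units of fractional flow in $G$ between each pair $\{i,j\}$, with total load at most 1 on each edge.

**Corollary 2** *We have*

$$z(G)=\max_{y\text{ routable}}\Big(\sum_{\{i,j\}\in F}y_{ij}+\sum_{\{i,j,k\}\subseteq V}\min\{y_{ij},y_{ik},y_{jk}\}\Big).\tag{13}$$

*In particular, $z(G)\ge|E|+t(E)$. If $G$ is a proper interval graph, then $z(G)=\mathrm{LA}(G)$.*

**Proof.** Let $\tau(y)$ be the expression maximized in (13), let $d^*$ attain $z(G)$, and let $y$ be routable. With $H_\theta:=\{\{i,j\}:y_{ij}>\theta\}$, Proposition 4 gives

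$$d^*(E)\ge\sum_{\{i,j\}\in F}y_{ij}d^{**}_{ij}=\int_0^\infty d^{**}(H_\theta)\,\mathrm{d}\theta\ge\int_0^\infty\big(|H_\theta|+t(H_\theta)\big)\,\mathrm{d}\theta=\tau(y).$$

Conversely, take an optimal dual solution of the LP defining $z(G)$, and let $\lambda_S$ be the total multiplier of the projections of the inequality for $S$. Dual feasibility shows that the vector $y_{ij}:=\sum_{S\supseteq\{i,j\}}\lambda_S$ is routable. The minimum for each triple is at least $\sum_{S\supseteq\{i,j,k\}}\lambda_S$, so $\tau(y)\ge\sum_S\lambda_S\binom{|S|+1}3=z(G)$. This proves (13).

The incidence vector of $E$ is routable, which gives the second assertion. A proper interval graph has an arrangement in which each vertex lying between the ends of an edge is adjacent to both of them (Looges and Olariu 1993). This arrangement costs exactly $|E|+t(E)$. □

MinLA was already known to be polynomially solvable on proper interval graphs (Yuan and Zhou 1995). The corollary adds that the projected clique inequalities alone certify the optimum.

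### 3.3 Tight clique inequalities

For the distance vector of an arrangement, $f(S)=0$ holds exactly when $S$ is an *interval*, that is, when it occupies consecutive positions. The tight sets of a fractional solution have a similar structure. The second half of the proof below is a special case of the theory of partitive families (Chein et al. 1981).

**Proposition 5** *Let $d$ be a metric satisfying all clique inequalities. There is an arrangement in which every set $S$ with $f(S)=0$ is an interval. In particular, at most $\binom n2$ clique inequalities with $|S|\ge2$ are tight.*

**Proof.** Say that $A$ and $B$ *overlap* if $I:=A\cap B$, $X:=A\setminus B$ and $Y:=B\setminus A$ are all nonempty. In that case

$$\begin{aligned}|B|f(A)+|A|f(B)={}&|I|f(A\cup B)+|A\cup B|f(I)+|Y|f(X)+|X|f(Y)\\&+\sum_{i\in X,\,k\in I,\,j\in Y}(d_{ik}+d_{kj}-d_{ij}).\end{aligned}$$

Indeed, each distance has the same coefficient on both sides. The constant terms also agree, since both sides vanish for an arrangement that lists $X$, $I$, $Y$ consecutively. By inclusion and exclusion we also have

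$$f(X\cup Y)=f(A\cup B)-f(A)-f(B)+f(I)+f(X)+f(Y)+|I||X||Y|.$$

Hence the family of nonempty sets with $f=0$ has the following property.

(P) If two members overlap, then their union, their intersection and both differences are members, and their symmetric difference is not.

We show, by induction on the size of the ground set, that any family with (P) admits an order in which all members are intervals. This is trivial if all members are singletons. Otherwise, let $M$ be a minimal member with at least two elements. The members that contain $M$ or avoid it form a family with (P) once $M$ is shrunk to a point. Order its ground set by induction, and expand $M$ again. Only the members that overlap $M$ remain to be treated.

If $B$ is such a member, then $M\cap B$ and $M\setminus B$ are members, so $M=\{a,b\}$ by minimality. Both $B\setminus M$ and $B\cup M$ are intervals, so $B\setminus M$ lies immediately to one side of $M$. Choose a smallest such member, say $B_0=X\cup\{a\}$, and put $a$ on the side of $X$.

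Suppose that some member $B$ is still not an interval. If $B\setminus M$ is on the side of $X$, then it contains $X$ and $B\cap M=\{b\}$, so $(X\cup M)\cap B=X\cup\{b\}$. If it is on the other side, then $B\cap M=\{a\}$, so $(X\cup M)\setminus B=X\cup\{b\}$. In both cases $X\cup\{b\}$ is a member, either by (P) or because it equals $B$. But it is the symmetric difference of $B_0$ and $M$, contradicting (P). □

By complementary slackness, the cliques with positive multipliers in an optimal dual solution are therefore intervals of one arrangement. This remains true when other inequalities are added to the LP.

## 4. Separation

### 4.1 Separation of projected clique inequalities

**Proposition 6** *Given $d^*\in\mathbb{R}^E_+$, the separation problem for projected clique inequalities can be solved in $\mathcal{O}(n^5\log n)$ time. Within the same time, one finds a family of such inequalities, on pairwise disjoint vertex sets, with maximum total violation.*

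**Proof.** Compute $d^{**}$ and a maximum flow in $\mathcal{N}(d^{**})$. The nodes reachable from the source in the residual network form the minimal source side of a minimum cut. By (12), the pairs among them form $H_0$. By Proposition 3, either $H_0$ is empty and no inequality is violated, or its nontrivial components, projected along shortest paths, give the required family.

The network has $\mathcal{O}(n^3)$ arcs. No two triples are adjacent, so a simple path has $\mathcal{O}(n^2)$ arcs. The blocking flow method therefore needs $\mathcal{O}(n^2)$ phases, each taking $\mathcal{O}(n^3\log n)$ time (Sleator and Tarjan 1983). □

If the entries of $d^*$ have a polynomially bounded common denominator, then the randomized almost-linear flow algorithm of Chen et al. (2022) takes $n^{3+o(1)}$ time, since all capacities can be capped at $n$. This is close to the time needed to enumerate the triangle inequalities.

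The result extends to the Single Row Facility Layout Problem. There, vertex $i$ has a length $\ell_i>0$ and $d_{ij}$ is the distance between centres. Up to scaling, the clique inequalities of Amaral and Letchford (2013) are

$$\sum_{\{i,j\}\subseteq S}\ell_i\ell_jd_{ij}\ge\frac16\Big(\big(\sum_{i\in S}\ell_i\big)^3-\sum_{i\in S}\ell_i^3\Big).\tag{14}$$

**Proposition 7** *For a metric $d$, the separation problem for (14) can be solved in $\mathcal{O}(n^5\log n)$ time.*

**Proof.** Define

$$\sigma_\ell(H):=\sum_{\{i,j\}\in H}\ell_i\ell_j\Big(d_{ij}-\frac{\ell_i+\ell_j}2\Big)-\sum_{\text{triangles }\{i,j,k\}\text{ of }H}\ell_i\ell_j\ell_k.$$

This function is submodular, and $\sigma_\ell(F(S))$ is the slack of (14).

Expand $\sum_v\ell_v(\sigma_\ell(H)-\sigma_\ell(H^v))$ as in Proposition 2. The pairs of a wedge $abc$ contribute $\ell_a\ell_b\ell_c(d_{ab}+d_{bc}-d_{ac}-\ell_b)$, and the triangle created on it by pivot $b$ contributes $\ell_a\ell_b^2\ell_c$. All events belonging to a set of four vertices have the same weight, namely the product of the four lengths, so they cancel as before. The sum is thus nonnegative, and the proof of Proposition 3 applies.

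To minimize $\sigma_\ell$, use the same network with new capacities: $\ell_i\ell_j\ell_k$ from the source to a triple, $\ell_i\ell_j(\ell_i+\ell_j)/2$ from the source to a pair, and $\ell_i\ell_jd_{ij}$ from a pair to the sink. □

### 4.2 On the role of the triangle inequalities

It is not enough for $d$ to be nearly a metric.

**Proposition 8** *For every fixed $\varepsilon>0$, the separation problem for (3) is strongly $\mathcal{NP}$-complete on vectors $d\in\mathbb{R}^F_+$ with $d_{ij}\le(1+\varepsilon)(d_{ik}+d_{kj})$ for all distinct $i,j,k$.*

**Proof.** Membership in $\mathcal{NP}$ is clear. Separation of non-projected clique inequalities is strongly $\mathcal{NP}$-complete (Caprara et al. 2011a, Proposition 15). Take an instance on a vertex set $W$, with polynomially bounded data. Give each non-edge the value $|W|^3$, so that no set containing a non-edge is violated. Call the resulting vector $d'$ and its slack function $f'$.

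Add a set $C$ of $s:=1+\lceil\max_{i,j}d'_{ij}/\varepsilon\rceil$ new vertices. Let $d_{ij}$ be $(s+1)/3$ within $C$, $(s+1)/2$ between $C$ and $W$, and $s+d'_{ij}$ within $W$. The ordinary triangle inequality for $d_{ij}$ can fail only when $i,j\in W$. In that case $d_{ij}\le(1+\varepsilon)s$ and $d_{ik}+d_{kj}\ge s$, so the relaxed inequality holds.

For $C'\subseteq C$ and $X\subseteq W$, with $c:=|C'|$ and $u:=|X|$, we have

$$\binom{c+u+1}3=\binom c2\frac{c+1}3+cu\,\frac{c+1}2+c\binom u2+\binom{u+1}3,$$

and therefore

$$f(C'\cup X)=f'(X)+(s-c)\left(\frac13\binom c2+\frac{cu}2+\binom u2\right).$$

The last term is nonnegative and vanishes for $C'=C$. Thus $d$ violates a clique inequality if and only if $d'$ does. □

### 4.3 Separation of bipartite inequalities

We now prove Conjectures 1 and 3 of Caprara et al. (2011a). Their algorithm tries the bipartite inequalities last, and the problem is hard even at that stage.

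**Proposition 9** *The separation problems for bipartite inequalities and for projected bipartite inequalities are strongly $\mathcal{NP}$-complete. This holds even if $G=K_n$ and $d^*$ is a metric satisfying all star, clique, circuit, double star and tree inequalities.*

**Proof.** Both problems are in $\mathcal{NP}$, and they coincide for a metric on $K_n$. We reduce from unweighted Max-Cut (Garey et al. 1976): does a graph $\Gamma$ on $\{1,\ldots,k\}$, with $\mu$ edges, have a cut with at least $K$ edges? Every graph has a cut containing at least half of its edges, so we may assume that $k\ge4$ and $\mu/2+1\le K\le\mu$.

*Construction.* Let $n:=2k$, and divide $V$ into the *couples* $Q_l:=\{l,k+l\}$. Call an arrangement *coupled* if every couple is an interval. Let $\bar d$ be the average of the distance vectors of all coupled arrangements. It equals 1 within a couple and $2(k+1)/3$ on all other pairs.

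Define $\delta\in\mathbb{R}^F$ by putting $(K-1)/2$ on the four pairs between $Q_1$ and $Q_2$, putting zero elsewhere, and then subtracting 1 on each edge of $\Gamma$. Let

$$d^*:=\bar d+\frac{\delta}{20\mu}.$$

Since $\|\delta\|_1\le3\mu$, a linear form with coefficients in $[-2,2]$ changes by less than $1/3$ from $\bar d$ to $d^*$. Each triangle inequality has slack at least 1 at $\bar d$, so $d^*$ is a metric. The slacks of (2)-(7) at $\bar d$ are nonnegative multiples of $1/3$. Hence $d^*$ can violate only those inequalities that are tight at $\bar d$.

*The tight inequalities.* Let $\alpha^Td\ge\beta$ be one of them, and let $U$ be the vertex set of its support. The inequality is tight for every coupled arrangement. In a tight arrangement $U$ must be an interval. Otherwise, as the support is connected, moving an intervening vertex to the end would decrease the left-hand side.

If $U\ne V$ and $U$ meets two couples, then some coupled arrangement puts a vertex outside $U$ between two vertices of $U$. So either $U$ is a couple or $U=V$. In the first case $\alpha^T\delta=0$, and $d^*$ satisfies the inequality.

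Suppose that $U=V$. For a couple $R$ and $i\notin R$, write $\alpha(i,R):=\sum_{j\in R}\alpha_{ij}$. In a coupled arrangement, reverse a block $B$ consisting of one couple or of two consecutive couples, and let $\Delta_i$ be the displacement of $i\in B$. Distances within $B$ do not change. Each other couple $R$ changes the left-hand side by

$$\pm\sum_{i\in B}\Delta_i\,\alpha(i,R),$$

where the sign depends on the side of $B$ on which $R$ lies. The total change is zero for every choice of sides, so each of these sums is zero.

For one couple $\{i,i'\}$ the displacements are $1,-1$, which gives $\alpha(i,R)=\alpha(i',R)$. For two couples they are $3,1,-1,-3$, which then shows that $\alpha(i,R)$ is the same for all $i\notin R$. This common value is positive, since the support is connected. Every vertex therefore has at least $k-1\ge3$ neighbours in the support. This excludes stars, circuits, double stars and trees.

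The clique inequality for $V$ holds at $d^*$, because $\delta(F)=2(K-1)-\mu\ge0$. There remain the bipartite inequalities with $S\cup T=V$ and $|S|,|T|\ge3$. For any couple $R$, choose $i\in S\setminus R$ and $j\in T\setminus R$. Then $|R\cap T|=\alpha(i,R)=\alpha(j,R)=|R\cap S|$, so $(S,T)$ splits every couple.

*Conclusion.* Every partition $(S,T)$ that splits all couples is tight at $\bar d$, because

$$\bar d(S,T)=k+k(k-1)\frac{2(k+1)}3=\frac{2k^3+k}3=r(k,k).$$

Such a partition separates exactly two of the four pairs between $Q_1$ and $Q_2$. Hence $\delta(S,T)$ equals $K-1$ minus the size of the cut of $\Gamma$ defined by $S\cap\{1,\ldots,k\}$. Every cut of $\Gamma$ arises in this way. Thus $d^*$ violates a bipartite inequality if and only if $\Gamma$ has a cut with at least $K$ edges. All numerators and denominators used are polynomially bounded. □

### 4.4 Compact relaxations for the hard classes

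For circuit and bipartite inequalities, an efficiently constructible exact formulation like that of Proposition 4 would imply $\mathcal{P}=\mathcal{NP}$. One can still enforce all of the former, and many of the latter, by adding polynomially many constraints to the LP of Corollary 1. The projected versions then follow from (1). The first construction is in the spirit of the cut-based bound of Adolphson and Hu (1973).

**Proposition 10** *For distinct $u,v\in V$, introduce a vector of variables $\pi^{uv}\in\mathbb{R}^V$ with $\pi^{uv}_u=0$ and $\pi^{uv}_v=1$. The constraints*

$$d_{ij}\ge\sum_{v\ne u}|\pi^{uv}_i-\pi^{uv}_j|,\qquad u\in V,\ \{i,j\}\in F,$$

*have a linear formulation of size $\mathcal{O}(n^4)$, can be satisfied for every arrangement, and imply all circuit inequalities.*

**Proof.** One extra variable per absolute value gives the linear formulation. For an arrangement, let $\pi^{uv}$ indicate $v$ and the vertices beyond $v$ as seen from $u$. For fixed $u$, these vectors correspond to the $n-1$ gaps between consecutive positions, so the constraints hold with equality.

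Given a circuit $C$, choose a vertex $u$ on it and add the constraints for $u$ over the edges of $C$. Each of the other $|C|-1$ vertices $v$ of the circuit contributes at least 2, since $\pi^{uv}$ goes from 0 to 1 and back along $C$. □

For $v\in V$, let $X^v$ be the matrix indexed by $V\setminus\{v\}$ with unit diagonal and off-diagonal entries $1-2x_{ivj}$. For an arrangement it equals $\xi\xi^T$, where $\xi_i=\pm1$ records the side of $v$ on which $i$ lies. Up to signs, these matrices are principal submatrices of the one used in the semidefinite relaxations cited in Section 1.1.

**Proposition 11** *Suppose that $d$ and $x\ge0$ satisfy (8)-(9) and that every $X^v$ is positive semidefinite. Then $d$ satisfies (5) whenever $|S|+|T|$ is odd, and violates it by at most $|S|/4$ otherwise.*

**Proof.** Let $p:=|S|$ and $q:=|T|$. For $A,B,C\in\{S,T\}$, let $[ABC]$ be the sum of the distinct variables $x_{ikj}$ with $i\in A$, $k\in B$ and $j\in C$. By (8), $[SSS]=\binom p3$ and $[TST]+[STT]=p\binom q2$.

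For each $v\in S$, evaluate the quadratic form of $X^v$ at the vector that is $1$ on $T$, $-1$ on $S\setminus\{v\}$ and zero elsewhere. Adding the results gives

$$p(q-p+1)^2-4\big([SSS]+[TST]-[SST]\big)\ge0.$$

Together with (9), this yields

$$d(S,T)\ge pq+[SST]+[STT]\ge pq+\binom p3+p\binom q2-\frac{p(q-p+1)^2}4=\frac{p(3q^2+6pq-p^2+1)}{12}.$$

The last expression is $r(p,q)$ for $p+q$ odd and $r(p,q)-p/4$ for $p+q$ even. □

## 5. Conclusions

On metrics, the clique inequalities say exactly that every graph has length at least its number of edges plus its number of triangles. The slack of this larger family is submodular on sets of pairs, and its minimal minimizer is a disjoint union of cliques. This is why projection turns a strongly $\mathcal{NP}$-complete separation problem into a minimum cut problem. For bipartite inequalities, projection brings no such gain.

Several questions remain. Our algorithm maximizes the total violation of disjoint cliques, and we do not know the complexity of finding the single most violated projected clique inequality. The separation of tree inequalities is still open, with or without projection. Finally, we have run no computational experiments, so it remains to be seen how much exact separation, or the arrangement of Proposition 5 used as a starting solution, helps on the benchmark instances.
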